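\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Yl}{Y^{\mathrm{lin}}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Kol}{Kol}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sd}{sd}

\begin{document}

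\title{Normal Approximation for Gaussianized Designs:\\ The Exact Rate and a Cube-Root Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussianized design assigns treatments to $n$ units by thresholding a Gaussian vector whose correlation matrix $\Sigma$ is tuned for covariate balance. Guo, Liang and Toulis proved that the Horvitz--Thompson estimator is asymptotically normal when $\|\Sigma-I_n\|_{\op}\to0$, and asked for a theory beyond such local perturbations. We prove a Berry--Esseen bound for every correlation matrix, singular or not, in terms of its largest eigenvalue $\lambda$. For bounded outcomes and nondegenerate variance, the error is $O(\sqrt{\lambda^3/n})$. A matching lower bound shows that this rate cannot be improved, and that asymptotic normality holds uniformly if and only if $\lambda=o(n^{1/3})$. Under a pairwise overlap condition, design-based confidence intervals are valid throughout the same range. The theory covers optimized designs whose limiting variance is strictly below that of independent assignment, and we compute the reduction.
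\end{abstract}

\section{Introduction}\label{sec:intro}
Covariate balance in a randomized experiment is obtained by making the treatment assignments dependent. The same dependence complicates the distribution of the estimator, on which confidence intervals rest. An experimenter therefore needs to know how much dependence can be introduced before the normal approximation breaks down.

We study this problem for the Gaussianized designs of Guo, Liang and Toulis (2025), hereafter GLT. Unit $i$ receives the treatment
\begin{equation*}
D_i=g(T_i)\in\{1,\dots,K\}\;,\qquad T\sim\cN(0,\Sigma)\;,
\end{equation*}
where $g$ cuts the real line into $K$ equally likely intervals and $\Sigma$ belongs to the set $\cE$ of $n\times n$ correlation matrices. GLT choose $\Sigma$ by a projected gradient method called PGD-Gauss. Their main theorem and its corollary give asymptotic normality of the Horvitz--Thompson estimator of one arm mean, provided that $\|\Sigma-I_n\|_{\op}\to0$.

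Under that condition the limiting variance is the same as under independent assignment (Remark \ref{rmk:glt}). The theorem thus leaves out every design that gains precision to first order. This leads to two questions, both left open by GLT: (i) How far can $\Sigma$ move from the identity while the estimator stays approximately normal? (ii) When does design optimization lower the limiting variance?

Our answer to (i) depends on one number, $\lambda=\|\Sigma\|_{\op}$. Let $\widehat\tau_w$ be the Horvitz--Thompson estimator of any fixed linear combination $\tau_w$ of arm means. If the outcomes are bounded and $n\Var(\widehat\tau_w)$ is bounded away from zero, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:intro}
\sup_{z\in\R}\left|\P\left(\frac{\widehat\tau_w-\tau_w}{\sqrt{\Var(\widehat\tau_w)}}\le z\right)-\Phi(z)\right|\le C\sqrt{\frac{\lambda^3}{n}}\;.
\end{equation}
Nothing else is assumed about $\Sigma$. It may be dense, it may be singular, and it may contain correlations equal to $\pm1$. Theorem \ref{thm:lower} shows that \eqref{eq:intro} is attained up to a constant for all $1\le\lambda\le n^{1/3}$. Hence $n^{1/3}$ is the exact threshold for a normal approximation that is uniform over designs and outcomes.

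For (ii), Section \ref{sec:pgd} follows PGD-Gauss over a growing number of full-size steps and computes the resulting variance. With two arms and well-conditioned covariates, the variance falls by the fraction $(2/\pi)R^2$, where $R^2$ is the share of the outcomes explained by the covariates. Section \ref{sec:inference} shows that the quantity governing \eqref{eq:intro} also governs variance estimation.

\subsection{An Example: Pairs of Nearly Identical Blocks}\label{sec:example}
An informal calculation shows where the cube root comes from; Appendix \ref{sec:proof_lower} makes it rigorous. Take $K=2$, so that treatment is decided by the sign of $T_i$. Arrange half of the units in about $m\asymp n/r$ pairs of blocks, with $r$ units per block, and assign the other half independently. In pair $j$, give the two blocks the latent variables
\begin{equation*}
Z_j'\qquad\text{and}\qquad\sqrt{1-\delta^2}\,Z_j'+\delta\xi\;,\qquad\delta=m^{-1/2}\;,
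\end{equation*}
where the standard normal factor $\xi$ is shared by all pairs. The loading $\delta$ is small enough that $\lambda\asymp r$.

Let the two blocks of a pair have opposite outcomes $\pm1$, with the orientation alternating between pairs. A pair then contributes to the Horvitz--Thompson sum only when its blocks receive different treatments. Given $\xi$, this has probability of order $\delta|\xi|$. The pairs therefore add a conditional variance of order
\begin{equation*}
r^2\cdot m\cdot\delta|\xi|\asymp\sqrt{nr^3}\,|\xi|\;,
\end{equation*}
while the independent units add a variance of order $n$. The ratio of the two is of order $\sqrt{\lambda^3/n}$. At $\lambda\asymp n^{1/3}$ the conditional variance remains random in the limit, and the estimator converges to a mixture of normal laws.

\section{Related Work}
Thresholding a correlated Gaussian vector is the rounding scheme of Goemans and Williamson (1995). GLT developed it into a method for covariate balance with several arms. The framework, the algorithm and the variance estimator studied here are theirs. Their proof of normality couples the design to an independent one, which is why it needs $\Sigma$ close to $I_n$. Gaussian rounding has since been used for experiments with interference by Chen, Li, Qin and Ma (2026), and by Borusyak, Hull and Munro (2026), who prove a central limit theorem for a recentered instrumental variables estimator. We do not treat interference. Central limit theorems for a different balancing scheme, the Gram--Schmidt Walk, are given by Harshaw et al.\ (2024) and Chatterjee, Dey and Goswami (2023).

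Sums of functions of correlated Gaussian variables are the subject of the theorem of Breuer and Major (1983), which Nourdin, Peccati and Podolskij (2011) made quantitative. Bardet and Surgailis (2013) extend it to nonstationary arrays. For functions of Hermite rank one, such as the sign, they require among other things that $\max_i\sum_j|\Sigma_{ij}|$ be bounded. Row-sum conditions also underlie the recent maximal inequalities of Milesis and Zheng (2026). The largest absolute row sum is never smaller than $\lambda$, and can exceed it by a factor of order $\sqrt n$.

The earlier bound closest in form to ours is that of Nourdin, Peccati and Yang (2019). For a stationary sequence with correlations $\rho(j)$ and a fixed function in the Gaussian Sobolev space $\mathbb D^{1,4}$, they bound the total variation distance by a multiple of $n^{-1/2}(\sum_{|j|<n}|\rho(j)|)^{3/2}$. Treatment indicators do not belong to that space. In Kolmogorov distance, Theorem \ref{thm:main} allows jumps, drops stationarity, and replaces the absolute sum by the operator norm. Operator norms also appear in the second-order Poincar\'e inequality of Chatterjee (2009), which requires two derivatives.

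Our proof uses Stein's method with Gaussian integration by parts (Nourdin and Peccati, 2012). The representation of the sum as a divergence, and the idea of integrating by parts more than once, appear for smooth functions in Nualart and Zhou (2018). Closing a smoothing argument by a recursive inequality for the Kolmogorov distance is also classical (Bolthausen, 1984; Chen, Goldstein and Shao, 2011). What we add are two inequalities, Lemmas \ref{lem:bilinear} and \ref{lem:weighted}, that control the contribution of the jumps through $\lambda$ alone.

\section{The Gaussianization Framework}\label{sec:setup}
Fix $K\ge2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $q_k=\Phi^{-1}(k/K)$ for $0\le k\le K$. Let $\chi_k$ be the indicator of $(q_{k-1},q_k]$, so that $\mathbb I\{D_i=k\}=\chi_k(T_i)$. The potential outcomes $Y_i(k)$ are nonrandom, and $Y_i=Y_i(D_i)$ is observed. For a fixed $w\in\R^K$, define
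\begin{equation*}
\tau_w=\frac1n\sum_{i=1}^n\sum_{k=1}^Kw_kY_i(k)\;,\qquad
\widehat\tau_w=\frac Kn\sum_{i=1}^n\sum_{k=1}^Kw_kY_i\,\chi_k(T_i)\;,\qquad
\cV(\Sigma)=n\Var(\widehat\tau_w)\;.
\end{equation*}
We write $\tau_k$ and $\widehat\tau_k$ when $w$ is the $k$-th basis vector. The size of the outcomes is recorded by the vector $y$ with entries $y_i=\sum_k|w_kY_i(k)|$.

Let $\alpha_m[h]$ be the $m$-th coefficient of $h$ in the orthonormal Hermite basis. For square-integrable $h$ and $\tilde h$, Mehler's formula (GLT, Lemma 2) states that
\begin{equation}\label{eq:mehler}
\Cov(h(T_i),\tilde h(T_j))=\sum_{m\ge1}\alpha_m[h]\,\alpha_m[\tilde h]\,\Sigma_{ij}^m\;.
\end{equation}
For $h=\chi_k$ and $\tilde h=\chi_l$, denote the right side by $f_{kl}(\Sigma_{ij})$. Then
\begin{equation}\label{eq:variance}
\cV(\Sigma)=\frac{K^2}{n}\sum_{k,l}w_kw_l\sum_{i,j}Y_i(k)Y_j(l)f_{kl}(\Sigma_{ij})\;.
\end{equation}
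Put $b_k=\alpha_1[\chi_k]=\phi(q_{k-1})-\phi(q_k)$. This vanishes only for the central arm $k=(K+1)/2$, which exists when $K$ is odd. Since $\sum_m|\alpha_m[\chi_k]\alpha_m[\chi_l]|\le1$, we have
\begin{equation}\label{eq:fkl}
|f_{kl}(\rho)|\le|\rho|\;,\qquad|f_{kl}(\rho)-b_kb_l\rho|\le\rho^2\;,\qquad\rho\in[-1,1]\;.
\end{equation}

\paragraph{Notation.}
Throughout, $\lambda=\|\Sigma\|_{\op}\ge1$. For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{\nuc}$ are the Frobenius and nuclear norms, and $\circ$ is the entrywise product. For a function on $\R$, $\TV$ is its total variation and $\|\cdot\|_1$ is its $L^1$ norm under Lebesgue measure. For a random variable $F$ with standard deviation $\sd(F)>0$, let
\begin{equation*}
\Kol(F)=\sup_{z\in\R}\bigl|\P\bigl(F-\E F\le z\sd(F)\bigr)-\Phi(z)\bigr|\;.
\end{equation*}

\section{Asymptotics and Inference}
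We give the normal approximation first and then show that it is sharp. After that we apply it to optimized designs and to confidence intervals. Full proofs are in the appendices.

\subsection{Asymptotic Normality}
The main result holds for arbitrary functions of bounded variation.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\Sigma\in\cE$ and $T\sim\cN(0,\Sigma)$. Let $h_1,\dots,h_n:\R\to\R$ satisfy $\TV(h_i)\le a_i<\infty$, and suppose that $S=\sum_ih_i(T_i)$ has positive variance. Then
\begin{equation}\label{eq:main}
\Kol(S)\le C_0\,\frac{\lambda^{3/2}\|a\|_\infty\|a\|}{\Var(S)}\;.
\end{equation}
In particular, every Gaussianized design with $\cV(\Sigma)>0$ satisfies
\begin{equation}\label{eq:main_ht}
\Kol(\widehat\tau_w)\le4C_0K^2\Delta_n\;,\qquad\Delta_n:=\frac{\lambda^{3/2}\|y\|_\infty\|y\|}{n\,\cV(\Sigma)}\;.
\end{equation}
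\end{theorem}

The following limit theorem is an immediate consequence.

\begin{corollary}\label{cor:clt}
Consider any sequence of Gaussianized designs such that
\begin{enumerate}
\item $\lambda^3\max_iy_i^2/n\to0$,
\item $\liminf_n\cV(\Sigma)>0$,
\item $\|y\|^2=O(n)$.
\end{enumerate}
Then $\Delta_n\to0$, and $\sqrt n(\widehat\tau_w-\tau_w)/\sqrt{\cV(\Sigma)}\stackrel{d}{\to}\cN(0,1)$.
\end{corollary}

For bounded outcomes, the first condition holds whenever $\lambda=o(n^{1/3})$. The experimenter can compute $\lambda$ before assigning treatments, however $\Sigma$ was obtained.

\begin{remark}[Local perturbations]\label{rmk:glt}
Corollary \ref{cor:clt} contains Theorem 1 and Corollary 1 of GLT. Those results concern $\widehat\tau_k$. Their hypotheses include Conditions 2 and 3, and they imply $\|\Sigma-I_n\|_{\op}\to0$ and $\|\tilde Y(k)\|_\infty=o(\sqrt n)$. Here $\tilde Y(k)=f_{kk}(I_n)^{-1/2}f_{kk}(\Sigma)^{1/2}Y(k)$, with $f_{kk}$ applied entrywise. By \eqref{eq:fkl},
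\begin{equation*}
\|f_{kk}(\Sigma)-f_{kk}(I_n)\|_{\op}\le\|\Sigma-I_n\|_{\op}+\max_i\sum_{j\ne i}\Sigma_{ij}^2\to0\;.
\end{equation*}
Since $f_{kk}(I_n)$ is a fixed positive multiple of $I_n$, we get $\|\tilde Y(k)-Y(k)\|=o(\sqrt n)$, and Condition 1 follows. The same display shows that $\cV(\Sigma)-\cV(I_n)\to0$ in this regime.
\end{remark}

\begin{remark}[Continuous treatments]
GLT also use $T_i$ itself as the treatment. Their estimator is then $n^{-1}\sum_ih_i(T_i)$ with $h_i(t)=Y_i(t)w(t)$, and \eqref{eq:main} applies when these functions have bounded variation. Polynomial growth costs only a logarithm. Suppose that the $h_i$ are $C^1$ with $|h_i'(t)|\le C(1+|t|)^p$ for some $p\ge0$, and that $\Var(S)\ge cn$. Clipping each $T_i$ at $\pm4\sqrt{\log n}$ changes $S$ by $O(1/n)$ in $L^2$, and hence changes $\Kol(S)$ by $O(1/n)$. The clipped functions have variation $O((\log n)^{(p+1)/2})$. Therefore $\Kol(S)=O\bigl((\log n)^{p+1}\sqrt{\lambda^3/n}\bigr)$.
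\end{remark}

\paragraph{Idea of the proof.}
One integration by parts in Stein's method produces the derivatives $h_i'(T_i)$. For indicators these are measures on hyperplanes, so the usual variance estimate is unavailable. We integrate by parts a second time, in a way that replaces each $h_i'$ by a bounded function. The main term becomes a bilinear form in functions of bounded variation, which concentrates by Lemma \ref{lem:bilinear}. The remainder is still a sum of integrals over hyperplanes, but only its first moment is needed. Lemma \ref{lem:weighted} bounds it by an ordinary expectation, even after localizing to a short interval of values of $S$.

\subsection{Sharpness}
Fix $K$ and an arm $k$. For $\Lambda\ge1$, define the worst-case error
\begin{equation*}
\cR_n(\Lambda)=\sup\Bigl\{\Kol(\widehat\tau_k)\;:\;\Sigma\in\cE,\ \|\Sigma\|_{\op}\le\Lambda,\ \max_i|Y_i(k)|\le1,\ n\Var(\widehat\tau_k)\ge\tfrac12\Bigr\}\;.
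\end{equation*}

\begin{theorem}\label{thm:lower}
\emph{(a)} For every arm, $\cR_n(\Lambda_n)\to0$ if and only if $\Lambda_n=o(n^{1/3})$.

\noindent\emph{(b)} If $k\ne(K+1)/2$, there are constants $c,C>0$, depending only on $K$, such that for all $n\ge1$ and $\Lambda\ge1$,
\begin{equation*}
c\min\Bigl\{1,\sqrt{\Lambda^3/n}\Bigr\}\le\cR_n(\Lambda)\le C\min\Bigl\{1,\sqrt{\Lambda^3/n}\Bigr\}\;.
\end{equation*}
\end{theorem}

This is a worst-case statement. A particular design with a larger eigenvalue may still give a normal limit.

\begin{remark}[The role of total variation]
In \eqref{eq:main}, total variation cannot be replaced by the supremum norm. Let $n=2m$, $\delta=m^{-1/2}$ and $T_j^\pm=\sqrt{1-\delta^2}Z_j\pm\delta\xi$, where $\xi,Z_1,\dots,Z_m$ are independent standard normal variables. Then $\lambda=2$, and
\begin{equation*}
\frac1{\sqrt n}\sum_{j=1}^m\bigl\{\cos(T_j^-/\delta)-\cos(T_j^+/\delta)\bigr\}=\frac{2\sin\xi}{\sqrt n}\sum_{j=1}^m\sin(\sqrt{m-1}\,Z_j)\stackrel{d}{\to}Z_1\sin\xi\;.
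\end{equation*}
The summands are bounded and the variance is nondegenerate, yet the limit is not normal.
\end{remark}

\subsection{Variance Reduction under PGD-Gauss}\label{sec:pgd}
As in GLT, let the covariate matrix $X\in\R^{n\times d}$ have rows of unit length. Set
\begin{equation*}
H=XX^\top-I_n\;,\qquad L=\|H\|_{\op}\;,\qquad f=\sum_kw_k^2f_{kk}\;,\qquad c_f=f'(0)=\sum_kw_k^2b_k^2\;,
\end{equation*}
and assume that $L$ and $c_f$ are positive. For the nuclear-norm objective, PGD-Gauss starts at $V_0=I_n$ and iterates
\begin{equation*}
\Sigma_t=V_tV_t^\top\;,\qquad G_t=H\circ f'(\Sigma_t)\;,\qquad V_{t+1}=N_t^{-1}(I_n-\eta_tG_t)V_t\;.
\end{equation*}
Here $G_t$ has zero diagonal by convention, and the diagonal matrix $N_t$ rescales the rows to unit length. Write $\Yl=\sum_kw_kb_kY(k)$.

\begin{proposition}\label{prop:pgd}
\emph{(a)} For every $\eta_0>0$, we have $\|\Sigma_1\|_{\op}\le(1+c_f\eta_0L)^2$.

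\noindent\emph{(b)} There are $s_*,C>0$, depending only on $K$ and $w$, with the following property. Run $t_*$ steps with $0\le\eta_t\le2/(c_fL)$ and $s:=\sqrt L\sum_{t<t_*}\eta_t\le s_*$. Then $\|\Sigma_{t_*}\|_{\op}\le4$, the off-diagonal entries of $\Sigma_{t_*}$ lie in $[-1/2,1/2]$, and
\begin{equation*}
\Bigl|\cV(I_n)-\cV(\Sigma_{t_*})-\frac{K^2}{n}\bigl(\|\Yl\|^2-\|\Pi\Yl\|^2\bigr)\Bigr|\le Cs\frac{\|y\|^2}{n}\;,\qquad\Pi=\prod_{t<t_*}(I_n-\eta_tc_fH)\;.
\end{equation*}
\end{proposition}

For bounded outcomes and nondegenerate variance, part (a) relaxes the step-size condition of GLT from $\eta_0L=o(1)$ to $\eta_0L=o(n^{1/6})$. Part (b) identifies the gain from steps of order $1/L$.

\begin{corollary}\label{cor:gain}
Suppose that $d=o(n)$, $\|y\|^2=O(n)$ and $\eta_t=1/(c_fL)$.

\noindent\emph{(a)} With $P=XX^\top/\|X\|_{\op}^2$, one step gives
\begin{equation*}
\cV(I_n)-\cV(\Sigma_1)=\frac{K^2}n(\Yl)^\top(2P-P^2)\Yl+o(1)\;.
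\end{equation*}
This has a positive lower limit if and only if $\|X^\top\Yl\|^2/(n\|X\|_{\op}^2)$ does.

\noindent\emph{(b)} Suppose also that the nonzero eigenvalues of $XX^\top$ have bounded ratios. Let $P_X$ be the orthogonal projection onto the column space of $X$. If $t_*\to\infty$ and $t_*=o(\sqrt{n/d})$, then
\begin{equation*}
\cV(I_n)-\cV(\Sigma_{t_*})=\frac{K^2}n\|P_X\Yl\|^2+o(1)\;.
\end{equation*}
\end{corollary}

For example, let $K=2$, $w=(1,-1)$ and $Y^+=Y(1)+Y(2)$. Then $\cV(I_n)=\|Y^+\|^2/n$, and part (b) reads
\begin{equation*}
\cV(\Sigma_{t_*})=\Bigl(1-\frac2\pi R^2\Bigr)\cV(I_n)+o(1)\;,\qquad R^2=\frac{\|P_XY^+\|^2}{\|Y^+\|^2}\;.
\end{equation*}
If the outcomes are bounded and $\cV(I_n)$ is bounded away from zero, Theorem \ref{thm:main} gives a normal approximation for this design with error $O(n^{-1/2})$.

\subsection{Inference}\label{sec:inference}
For $i\ne j$, write $\pi^{kl}_{ij}=\P(D_i=k,D_j=l)=K^{-2}+f_{kl}(\Sigma_{ij})$. We use the estimator proposed in Appendix A of GLT, which rests on the variance bound of Aronow and Samii (2017):
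\begin{equation*}
\widehat\cV=\frac Kn\sum_k\nu_k\sum_iY_i^2\chi_k(T_i)+\frac{K^2}n\sum_{k,l}w_kw_l\sum_{i\ne j}\frac{f_{kl}(\Sigma_{ij})}{\pi^{kl}_{ij}}\,Y_iY_j\,\chi_k(T_i)\chi_l(T_j)\;.
\end{equation*}
The sums run over arms with nonzero weight, and $\nu_k=(K-1)w_k^2+|w_k|\sum_{l\ne k}|w_l|$.

\begin{theorem}\label{thm:inference}
Suppose that $\cV(\Sigma)>0$, and that $\pi^{kl}_{ij}\ge\pi_0>0$ whenever $i\ne j$ and $w_kw_l\ne0$. Then, with $C$ depending only on $K$, $w$ and $\pi_0$,
\begin{equation*}
\E\widehat\cV\ge\cV(\Sigma)\;,\qquad\sd(\widehat\cV)\le C\Delta_n\cV(\Sigma)\;.
\end{equation*}
The interval $\widehat\tau_w\pm\Phi^{-1}(1-\alpha/2)\{\max(\widehat\cV,0)/n\}^{1/2}$ covers $\tau_w$ with probability at least $1-\alpha-C\Delta_n^{2/3}$. For a single arm, $\widehat\cV$ is unbiased and the coverage is within $C\Delta_n^{2/3}$ of $1-\alpha$.
\end{theorem}

The overlap condition holds when the off-diagonal correlations are bounded away from $\pm1$, as in Proposition \ref{prop:pgd}(b). For comparison, Theorem 2 of GLT treats one arm after one step and requires $\eta_0L=o(1/n)$.

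\section{Conclusion}
The largest eigenvalue of the latent correlation matrix determines the worst-case accuracy of the normal approximation under Gaussianization. The error is of order $\sqrt{\lambda^3/n}$, which leaves room for designs that reduce the variance to first order. Two questions remain. For the central arm of an odd number of arms, we have the exact threshold but no matching lower bound on the rate below it. We also have no a priori bound on $\lambda$ when PGD-Gauss is run to convergence, so in that case $\lambda$ must be computed from the output.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Ann. Appl. Stat.} 11, 1912--1947.

Bardet, J.-M. and Surgailis, D. (2013). Moment bounds and central limit theorems for Gaussian subordinated arrays. \emph{J. Multivariate Anal.} 114, 457--473.

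Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

Borusyak, K., Hull, P. and Munro, E. (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

Breuer, P. and Major, P. (1983). Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 425--441.

Chatterjee, Sabyasachi, Dey, P. S. and Goswami, S. (2023). Central limit theorem for Gram--Schmidt random walk design. arXiv:2305.12512.

Chatterjee, Sourav (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 1--40.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Chen, Q., Li, B., Qin, Y. and Ma, J. (2026). COSTA: Covariance-optimized design and causal inference under network-temporal interference. arXiv:2609.02032.

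Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM} 42, 1115--1145.

Guo, W., Liang, T. and Toulis, P. (2025). Gaussianized design optimization for covariate balance in randomized experiments. arXiv:2502.16042.

Harshaw, C., S\"avje, F., Spielman, D. A. and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt Walk design. \emph{J. Amer. Statist. Assoc.} 119, 2934--2946.

Milesis, D. and Zheng, G. (2026). $L^p$ maximal inequalities for Gaussian subordination with applications to Breuer--Major--Donsker principles. arXiv:2610.09404.

Nourdin, I. and Peccati, G. (2012). \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press.

Nourdin, I., Peccati, G. and Podolskij, M. (2011). Quantitative Breuer--Major theorems. \emph{Stochastic Process. Appl.} 121, 793--812.

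Nourdin, I., Peccati, G. and Yang, X. (2019). Berry--Esseen bounds in the Breuer--Major CLT and Gebelein's inequality. \emph{Electron. Commun. Probab.} 24. arXiv:1812.08838.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Nualart, D. and Zhou, H. (2018). Total variation estimates in the Breuer--Major theorem. arXiv:1807.09707.
\par\endgroup

\appendix

\section{Main Proofs}
This appendix proves Theorems \ref{thm:main}--\ref{thm:inference} from three lemmas. The lemmas and the results on PGD-Gauss are proved in Appendix \ref{sec:supp}.

\subsection{Gaussian Tools}\label{sec:tools}
Write $\Sigma=VV^\top$ and $T=VZ$, where $Z\sim\cN(0,I_n)$ and $V\in\R^{n\times n}$ has rows $v_i^\top$ of unit length. We regard random variables as functions of $Z$, and let $\partial_i=v_i^\top\nabla$. Thus $\partial_iT_j=\Sigma_{ij}$. For a vector field $W:\R^n\to\R^n$ with Jacobian $\nabla W$, put $W_{(i)}=v_i^\top W$. Then $\partial_jW_{(i)}=v_i^\top(\nabla W)v_j$.

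Since $\|V\|_{\op}^2=\lambda$, every vector $x$ and matrix $M$ satisfy
\begin{equation}\label{eq:frame}
\begin{gathered}
\sum_i(v_i^\top x)^2\le\lambda\|x\|^2\;,\qquad\sum_j\Sigma_{ij}^2\le\lambda\;,\\
\sum_i(v_i^\top Mv_i)^2\le\|MV^\top\|_F^2\le\lambda\|M\|_F^2\;,\qquad\sum_{i,j}(v_i^\top Mv_j)^2\le\lambda^2\|M\|_F^2\;.
\end{gathered}
\end{equation}
The Schur product theorem gives $\lambda I_n-\Sigma^{\circ m}=(\lambda I_n-\Sigma)\circ\Sigma^{\circ(m-1)}\succeq0$. Together with \eqref{eq:mehler}, this yields
\begin{equation}\label{eq:schur}
\|\Sigma^{\circ m}\|_{\op}\le\lambda\quad(m\ge1)\;,\qquad\Var\Bigl(\sum_ih_i(T_i)\Bigr)\le\lambda\sum_i\Var(h_i(T_i))\;.
\end{equation}
We also use the isometry for the Gaussian divergence (Nualart, 2006, Proposition 1.3.1). If $W$ is $C^1$, its Jacobian is symmetric, and both grow at most polynomially, then
\begin{equation}\label{eq:isometry}
\E(Z^\top W-\operatorname{div}W)^2=\E\|W\|^2+\E\|\nabla W\|_F^2\;.
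\end{equation}

For a bounded function $\psi$ on $\R$, define
\begin{equation*}
\overline\psi=\int\psi\phi\;,\qquad(\cS\psi)(x)=\frac1{\phi(x)}\int_x^\infty(\psi(t)-\overline\psi)\phi(t)\,dt\;.
\end{equation*}
If $\psi$ is continuous, then $\cS\psi$ is $C^1$ and solves Stein's equation
\begin{equation}\label{eq:stein}
x(\cS\psi)(x)-(\cS\psi)'(x)=\psi(x)-\overline\psi\;.
\end{equation}
Let $C_c$ denote the continuous functions with compact support.

\begin{lemma}\label{lem:stein}
\emph{(a)} If $\psi\in C_c$ and $\omega=\cS\psi$, then $|\overline\psi|\le\|\psi\|_1$, $\|\omega\|_\infty\le\|\psi\|_1$ and $\|\omega'\|_1\le2\|\psi\|_1$. Moreover, $\omega'$ is bounded.

\noindent\emph{(b)} If $\psi'\in C_c$ and $u=\cS\psi$, then $u$ and $u'$ are both bounded by $\|\psi'\|_1$, and both have total variation at most $2\|\psi'\|_1$.
\end{lemma}

Let $F$ be locally Lipschitz, with $F$ and $\nabla F$ of polynomial growth. Gaussian integration by parts gives $\E[T_iF]=\E[\partial_iF]$. Apply this to $(\cS\psi)(T_i)F$ and use \eqref{eq:stein}. For $\psi$ as in either part of Lemma \ref{lem:stein}, we obtain
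\begin{equation}\label{eq:ibp}
\E[\psi(T_i)F]=\overline\psi\,\E F+\E[(\cS\psi)(T_i)\,\partial_iF]\;.
\end{equation}
Applied to $|\psi|$ and $|F|$, this gives the trace inequality
\begin{equation}\label{eq:trace}
\E|\psi(T_i)F|\le\|\psi\|_1\bigl(\E|F|+\E|\partial_iF|\bigr)\;,\qquad\psi\in C_c\;.
\end{equation}

Now fix nonnegative numbers $a_1,\dots,a_n$, and abbreviate
\begin{equation*}
A=\|a\|_\infty\;,\qquad B=\|a\|\;,\qquad\ell=\lambda A\;,\qquad\Delta=\lambda^{3/2}AB\;.
\end{equation*}

\begin{lemma}[Bilinear forms]\label{lem:bilinear}
Suppose that $|M_{ij}|\le|\Sigma_{ij}|$ for all $i,j$, and that $\|M\|_{\op}\le\lambda$. Let $\xi_i$ and $\zeta_i$ be functions bounded by $a_i$, with total variation at most $2a_i$. Then
\begin{equation*}
\sd\Bigl(\sum_{i,j}M_{ij}\,\xi_i(T_i)\zeta_j(T_j)\Bigr)\le24\Delta\;.
\end{equation*}
\end{lemma}

The last lemma is a version of \eqref{eq:trace} with a weight that depends on $S$. It uses the matrix seminorm
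\begin{equation*}
[M]=\sup\bigl\{\|MV^\top\diag(x)V\|_{\nuc}\;:\;|x_i|\le a_i\text{ for all }i\bigr\}\;,
\end{equation*}
which has four properties:
\begin{equation}\label{eq:seminorm}
\sum_ia_i|v_i^\top Mv_i|\le[M]\;,\quad[PM]\le\|P\|_{\op}[M]\;,\quad[v_iv_i^\top]\le\ell\;,\quad[M]\le\sqrt\lambda B\|M\|_F\;.
\end{equation}
The first holds because $MV^\top\diag(x)V$ has trace $\sum_ix_iv_i^\top Mv_i$. The second is inherited from the nuclear norm. The third follows from $\|V^\top\diag(x)V\|_{\op}\le\ell$. The fourth follows from $\|V^\top\diag(x)V\|_F^2=x^\top\Sigma^{\circ2}x\le\lambda B^2$.

Call a family $\mu=(\mu_1,\dots,\mu_n)$ \emph{admissible} if $\mu_i\in C_c$ and $\|\mu_i\|_1\le a_i$. Let $W$ be a bounded Lipschitz vector field. A \emph{successor} of $W$ is a field of one of the two forms
\begin{equation}\label{eq:successor}
W^+=\sum_i(\cS\mu_i)(T_i)\,W_{(i)}\,v_i\qquad\text{or}\qquad W^+=\sum_i(\cS\mu_i)(T_i)\,|W_{(i)}|\,v_i\;,
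\end{equation}
with $\mu$ admissible. By Lemma \ref{lem:stein}(a), it is again bounded and Lipschitz.

\begin{lemma}[Weighted trace inequality]\label{lem:weighted}
Let $S=\sum_ih_i(T_i)$, where $(h_1',\dots,h_n')$ is admissible. Let $\gamma$ be a positive $C^1$ function with $|\gamma'|\le\gamma/\eps$, where $\eps\ge72\ell$. For bounded Lipschitz $W$, define
\begin{equation*}
N(W)=\sup_{\mu\text{ admissible}}\sum_i\E\bigl[|\mu_i(T_i)W_{(i)}|\,\gamma(S)\bigr]\;,\qquad
J(W)=\E\Bigl[\bigl(\sqrt\lambda B\|W\|+[\nabla W]\bigr)\gamma(S)\Bigr]\;.
\end{equation*}
Then $N(W)\le8J(W)$, and every successor satisfies $N(W^+)\le136\,\ell J(W)$.
\end{lemma}

A direct use of \eqref{eq:trace} would produce a term containing $\gamma'(S)$. The lemma removes that term, which allows us to concentrate $\gamma$ on an interval of length $\eps$.

\subsection{Proof of Theorem \ref{thm:main}}
The bound \eqref{eq:main_ht} is the case $h_i=(K/n)\sum_kw_kY_i(k)\chi_k$ and $a_i=2Ky_i/n$ of \eqref{eq:main}. We prove \eqref{eq:main} in four steps.

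\step{Step 1. Smooth and normalize.}
By clipping its argument and mollifying, we can write $h_i$ as an almost everywhere limit of smooth functions with compactly supported derivatives. This increases neither the supremum norm nor the total variation. Each $T_i$ has a density, so the corresponding sums converge to $S$ in $L^2$. The Kolmogorov distance to $\Phi$ is lower semicontinuous under weak convergence. We may therefore assume that $(h_i')$ is admissible.

After centering and rescaling, we may also assume that $\overline{h_i}=0$ and $\E S^2=1$. The goal is now $\Kol(S)\le C_0\Delta$. By \eqref{eq:schur} we have $1\le\lambda B^2$, so $\ell\le\Delta$. Set $\eps=3200\Delta$. We may assume that $\eps\le1$, since otherwise $\Kol(S)\le1<3200\Delta$.

\step{Step 2. Integrate by parts twice.}
Define
\begin{equation*}
u_i=\cS h_i\;,\qquad\omega_i=\cS(h_i')\;,\qquad U=\sum_ju_j(T_j)v_j\;,\qquad U^+=\sum_i\omega_i(T_i)U_{(i)}v_i\;.
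\end{equation*}
By Lemma \ref{lem:stein}, $U$ is bounded and Lipschitz, and $U^+$ is a successor of $U$. We have
\begin{equation*}
\partial_iS=\sum_j\Sigma_{ij}h_j'(T_j)\;,\qquad U_{(i)}=\sum_j\Sigma_{ij}u_j(T_j)\;,\qquad\partial_iU_{(i)}=\sum_j\Sigma_{ij}^2u_j'(T_j)\;.
\end{equation*}
Let $\psi\in C^2(\R)$. No growth condition is needed, because $S$ is bounded. Applying \eqref{eq:ibp} to each $h_j$ gives
\begin{equation*}
\E[S\psi(S)]=\sum_j\E[u_j(T_j)\psi'(S)\,\partial_jS]=\sum_i\E[h_i'(T_i)U_{(i)}\psi'(S)]\;.
\end{equation*}
Now apply \eqref{eq:ibp} to each $h_i'$, with $F=U_{(i)}\psi'(S)$. The result is
\begin{equation}\label{eq:identity}
\E[S\psi(S)]=\E[\Gamma\psi'(S)]+\sum_j\E\bigl[h_j'(T_j)\,U^+_{(j)}\,\psi''(S)\bigr]\;,
\end{equation}
where
\begin{equation*}
\Gamma=\sum_{i,j}\Sigma_{ij}\,\overline{h_i'}\,u_j(T_j)+\sum_{i,j}\Sigma_{ij}^2\,\omega_i(T_i)u_j'(T_j)\;.
\end{equation*}

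\step{Step 3. Control the bilinear forms.}
Taking $\psi(x)=x$ in \eqref{eq:identity} shows that $\E\Gamma=1$. Next, define
\begin{equation*}
Q=\|U\|^2+\|\nabla U\|_F^2=\sum_{i,j}\Sigma_{ij}u_i(T_i)u_j(T_j)+\sum_{i,j}\Sigma_{ij}^2u_i'(T_i)u_j'(T_j)\;.
\end{equation*}
The Jacobian $\nabla U=\sum_ju_j'(T_j)v_jv_j^\top$ is symmetric, and $Z^\top U-\operatorname{div}U=S$ by \eqref{eq:stein}. Hence $\E Q=1$ by \eqref{eq:isometry}.

Each of $\Gamma$ and $Q$ is a sum of two bilinear forms, with matrices $\Sigma$ and $\Sigma^{\circ2}$. By \eqref{eq:schur} and Lemma \ref{lem:stein}, all four forms satisfy the hypotheses of Lemma \ref{lem:bilinear}. Therefore
\begin{equation}\label{eq:concentration}
\E|\Gamma-1|\le48\Delta\;,\qquad\E|Q-1|\le48\Delta\;.
\end{equation}

\step{Step 4. Bound the Kolmogorov distance.}
Fix $z\in\R$. Let $\iota_z$ be a nonincreasing $C^1$ function that equals $1$ on $(-\infty,z]$, vanishes on $[z+\eps,\infty)$, and has $|\iota_z'|\le2/\eps$. Take $\psi=\cS\iota_z$. Lemma \ref{lem:stein}(b) gives $|\psi|\le1$ and $|\psi'|\le1$. Differentiating \eqref{eq:stein} gives $\psi''=\psi+x\psi'-\iota_z'$. Hence $|\psi''|\le\gamma$, where
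\begin{equation*}
\gamma(x)=2\sqrt{1+x^2}+\frac4\eps\kappa(x)\;,\qquad\kappa(x)=\frac1{1+(x-z)^2/\eps^2}\;.
\end{equation*}
The logarithmic derivatives of the two summands are bounded by $1/2$ and $1/\eps$, so $|\gamma'|\le\gamma/\eps$. Also $\eps\ge72\ell$. Thus Lemma \ref{lem:weighted} applies. Together with the last property in \eqref{eq:seminorm}, it bounds the absolute value of the last sum in \eqref{eq:identity} by
\begin{equation*}
N(U^+)\le136\,\ell J(U)\le136\sqrt2\,\Delta\,\E[\sqrt Q\,\gamma(S)]\le200\Delta\,\E[\sqrt Q\,\gamma(S)]\;.
\end{equation*}

By Cauchy--Schwarz, $\E[2\sqrt Q\sqrt{1+S^2}]\le2\sqrt2\le3$. For the other part of $\gamma$, note that $0\le\kappa\le1$, $\overline\kappa\le\sqrt{\pi/2}\,\eps$ and $\TV(\kappa)=2$. Using $\sqrt Q\le1+|Q-1|$ and \eqref{eq:concentration}, we get
\begin{equation*}
\E[\sqrt Q\,\kappa(S)]\le\sqrt{\pi/2}\,\eps+2\Kol(S)+48\Delta\le2\eps+2\Kol(S)\;.
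\end{equation*}
Combining these bounds with \eqref{eq:stein}, \eqref{eq:identity} and \eqref{eq:concentration} yields
\begin{equation*}
|\E\iota_z(S)-\overline{\iota_z}|=|\E[S\psi(S)-\psi'(S)]|\le48\Delta+200\Delta\Bigl(11+\frac{8\Kol(S)}\eps\Bigr)=2248\Delta+\frac12\Kol(S)\;.
\end{equation*}
This holds for every $z$, and $\iota_{z-\eps}\le\mathbb I\{\cdot\le z\}\le\iota_z$. It follows that $\Kol(S)\le\eps+2248\Delta+\Kol(S)/2$. This proves \eqref{eq:main} with $C_0=11000$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:proof_lower}
The upper bound in (b) holds for every arm by \eqref{eq:main_ht}, and it gives sufficiency in (a). For the lower bounds, consider any sequence of pairs $(n,\Lambda)$ with $n\to\infty$ and $\Lambda\to\infty$. Write $\rho_n=\min\{1,\sqrt{\Lambda^3/n}\}$. We first show that
\begin{equation}\label{eq:claim}
\liminf\frac{\cR_n(\Lambda)}{\rho_n}>0\qquad\text{if }\ \liminf\rho_n>0\ \text{ or }\ b_k\ne0\;.
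\end{equation}

\step{Step 1. Construct the design.}
Set
\begin{equation*}
r=\Bigl\lfloor\frac{\min\{\Lambda,n^{1/3}\}}5\Bigr\rfloor\;,\quad m=\Bigl\lfloor\frac n{8r}\Bigr\rfloor\;,\quad n_0=n-4mr\;,\quad\delta=\frac1{\sqrt m}\;,\quad\beta_n=\frac{2r^2\sqrt m}{n_0}\;.
\end{equation*}
Then $n_0\ge n/2$, $\delta\to0$, $r/\sqrt{n_0}\to0$, $\beta_n\asymp\rho_n$ and $\beta_n\sqrt n\to\infty$.

Let $Z\in\R^{n_0}$ and $Z'\in\R^{2m}$ be independent standard normal vectors, and put $\xi_n=n_0^{-1/2}\sum_iZ_i$. The first $n_0$ units have $T_i=Z_i$ and $Y_i(k)=1$. For each $j\le2m$ there are two further blocks of $r$ units. The first has latent variable $Z_j'$ and outcome $(-1)^j$. The second has latent variable $\sqrt{1-\delta^2}Z_j'+\delta\xi_n$ and outcome $-(-1)^j$.

All latent variables have unit variance. Since $\xi_n^2\le\|Z\|^2$,
\begin{equation*}
\|T\|^2\le\|Z\|^2+3r\|Z'\|^2+4r\xi_n^2\le5r(\|Z\|^2+\|Z'\|^2)\;.
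\end{equation*}
Thus $\|\Sigma\|_{\op}\le5r\le\Lambda$. The rescaled estimation error is
\begin{equation*}
F_n:=\frac n{K\sqrt{n_0}}(\widehat\tau_k-\tau_k)=\zeta_n+\frac r{\sqrt{n_0}}\sum_{j=1}^{2m}(-1)^jE_j\;,
\end{equation*}
where
\begin{equation*}
\zeta_n=\frac1{\sqrt{n_0}}\sum_{i\le n_0}\Bigl(\chi_k(Z_i)-\frac1K\Bigr)\;,\qquad E_j=\chi_k(Z_j')-\chi_k(\sqrt{1-\delta^2}Z_j'+\delta\xi_n)\;.
\end{equation*}
The variable $\xi_n$ is exactly standard normal. The pair $(\zeta_n,\xi_n)$ converges in law to a centered Gaussian pair $(\zeta,\xi)$ with $\Var(\zeta)=\sigma_0^2:=(K-1)/K^2$ and $\Cov(\zeta,\xi)=b_k$. For this pair,
\begin{equation}\label{eq:cov}
\Cov(\zeta,|\xi|)=0\;,\qquad\Cov(\zeta^2,|\xi|)=b_k^2\sqrt{2/\pi}\;.
\end{equation}

\step{Step 2. Compute the variance and the characteristic function.}
Given $Z$, the $E_j\in\{0,\pm1\}$ are i.i.d., with a law that depends only on $\xi_n$. Let $p_n(x)=\Var(E_1\mid\xi_n=x)/\delta$.

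Given $\xi_n=x$, we have $E_1\ne0$ exactly when $Z_1'$ lies in the symmetric difference of $(q_{k-1},q_k]$ and its image under $q\mapsto(q-\delta x)/\sqrt{1-\delta^2}$. This map moves each finite endpoint by $-\delta x+O(\delta^2(1+|x|))$. The squared conditional mean of $E_1$ is $O(\delta^2)$ for fixed $x$. Hence
\begin{equation}\label{eq:pn}
p_n(x)\to c_k|x|\;,\qquad p_n(x)\le C(1+|x|)\;,\qquad c_k:=\phi(q_{k-1})+\phi(q_k)>0\;.
\end{equation}
The alternating signs cancel the conditional means, so
\begin{equation}\label{eq:varF}
\Var(F_n)=\sigma_0^2+\beta_n\E p_n(\xi_n)=\sigma_0^2+\beta_n\bigl(c_k\E|\xi|+o(1)\bigr)\;.
\end{equation}
In particular, $n\Var(\widehat\tau_k)\ge K^2\sigma_0^2n_0/n\ge1/2$. The construction thus meets all the constraints, and $\cR_n(\Lambda)\ge\Kol(F_n)$.

Now group the $E_j$ in consecutive pairs. Given $\xi_n=x$, the difference $E_2-E_1$ is symmetric, is bounded by $2$, and has variance $2\delta p_n(x)$. Its characteristic function at $\theta$ is therefore $1-\theta^2\delta p_n(x)(1+O(\theta^2))$, and it lies in $[0,1]$ because it is a squared modulus. Taking $\theta=tr/\sqrt{n_0}$ gives
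\begin{equation}\label{eq:cf}
\E e^{\mathrm itF_n}=\E\bigl[e^{\mathrm it\zeta_n}\Theta_n(\xi_n,t)\bigr]\;,\qquad\Theta_n(x,t)=\Bigl(1-\frac{\beta_nt^2p_n(x)(1+o(1))}{2m}\Bigr)^m\;.
\end{equation}
The $o(1)$ is uniform in $x$ and in bounded $t$. To prove \eqref{eq:claim}, it suffices to consider subsequences along which $\beta_n$ converges to some $\beta\ge0$.

\step{Step 3. The case $\beta>0$.}
By \eqref{eq:pn}, $\Theta_n(x,t)\to\exp(-\beta c_kt^2|x|/2)$ in $L^1(\phi)$. Thus $F_n$ converges in law to $F=\zeta+(\beta c_k|\xi|)^{1/2}Z''$, where $Z''$ is an independent standard normal variable. By \eqref{eq:varF}, $\Var(F_n)\to\Var(F)$. By \eqref{eq:cov},
\begin{equation*}
\E F^4-3(\E F^2)^2=6\beta c_k\Cov(\zeta^2,|\xi|)+3\beta^2c_k^2\Var(|\xi|)>0\;.
\end{equation*}
So $F$ is not normal, and $\liminf\Kol(F_n)>0$.

\step{Step 4. The case $\beta=0$.}
Here the hypothesis of \eqref{eq:claim} gives $b_k\ne0$. For bounded $t$, the ratio $(1-\Theta_n(x,t))/\beta_n$ tends to $c_kt^2|x|/2$ and is at most $C(1+|x|)$. Since $\zeta_n$ is a normalized sum of bounded i.i.d.\ variables,
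\begin{equation*}
\E e^{\mathrm it\zeta_n}-e^{-\sigma_0^2t^2/2}=O(n^{-1/2})=o(\beta_n)
\end{equation*}
uniformly for bounded $t$. Combining these facts with \eqref{eq:varF} and \eqref{eq:cf}, we obtain
\begin{equation*}
\frac{\E e^{\mathrm itF_n}-e^{-t^2\Var(F_n)/2}}{\beta_n}\to\Psi(t):=-\frac{c_kt^2}2\,\E\bigl[e^{\mathrm it\zeta}(|\xi|-\E|\xi|)\bigr]\;,
\end{equation*}
pointwise and boundedly on compact sets.

By \eqref{eq:cov}, $\Psi(t)\sim c_kb_k^2\sqrt{2/\pi}\,t^4/4$ as $t\to0$. We can therefore choose a smooth, compactly supported $\vartheta$ with $\int\vartheta\Psi\ne0$. Let $\psi(x)=\int e^{\mathrm itx}\vartheta(t)\,dt$, which is a Schwartz function. Then
\begin{equation*}
\|\psi'\|_1\Kol(F_n)\ge\bigl|\E\psi(F_n)-\E\psi(\sd(F_n)Z'')\bigr|=\beta_n\Bigl(\Bigl|\int\vartheta\Psi\Bigr|+o(1)\Bigr)\;.
\end{equation*}
Since $\beta_n\asymp\rho_n$, this completes the proof of \eqref{eq:claim}.

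\step{Step 5. Conclude.}
If $\Lambda_n$ is not $o(n^{1/3})$, apply \eqref{eq:claim} along a subsequence on which $\rho_n$ is bounded away from zero. This proves necessity in (a).

For (b), first take $\Sigma=I_n$ and $Y_i(k)=1$. The estimator is then a scaled binomial variable. By Chebyshev's inequality it has an atom of mass at least $2c'/\sqrt n$, for some $c'>0$. Hence $\cR_n(\Lambda)\ge c'/\sqrt n$ for all $n$ and $\Lambda$. If the lower bound in (b) failed, there would be a sequence with $\cR_n(\Lambda)/\rho_n\to0$. Along it, $\rho_n\sqrt n=\min\{\sqrt n,\Lambda^{3/2}\}\to\infty$. Both $n$ and $\Lambda$ would then diverge, contradicting \eqref{eq:claim}. \qed

\subsection{Proof of Theorem \ref{thm:inference}}
The second term of $\widehat\cV$ is unbiased for the terms with $i\ne j$ in \eqref{eq:variance}. The terms with $i=j$ in \eqref{eq:variance} sum to
\begin{equation*}
\frac1n\sum_i\Bigl\{(K-1)\sum_kw_k^2Y_i(k)^2-\sum_{k\ne l}w_kw_lY_i(k)Y_i(l)\Bigr\}\le\frac1n\sum_i\sum_k\nu_kY_i(k)^2\;,
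\end{equation*}
with equality for a single arm. The right side is the mean of the first term of $\widehat\cV$. This proves the claims about $\E\widehat\cV$.

Let $M^{kl}$ have zero diagonal and off-diagonal entries $f_{kl}(\Sigma_{ij})/\pi^{kl}_{ij}$. Let $\xi_i^k=w_kY_i(k)\chi_k$, which is bounded by $y_i$ and has variation at most $2y_i$. Then
\begin{equation*}
n\widehat\cV=K\sum_k\frac{\nu_k}{w_k^2}\sum_i\xi_i^k(T_i)^2+K^2\sum_{k,l}\sum_{i,j}M^{kl}_{ij}\xi_i^k(T_i)\xi_j^l(T_j)\;.
\end{equation*}
For $i\ne j$, we have $M^{kl}_{ij}=K^2f_{kl}(\Sigma_{ij})-K^2f_{kl}(\Sigma_{ij})^2/\pi^{kl}_{ij}$. By \eqref{eq:fkl},
\begin{equation*}
|M^{kl}_{ij}-K^2b_kb_l\Sigma_{ij}|\le K^2(1+\pi_0^{-1})\Sigma_{ij}^2\;,
\end{equation*}
and this also holds for $i=j$. The row and column sums of $\Sigma^{\circ2}$ are at most $\lambda$. Hence the matrix $M^{kl}/\{K^2(2+\pi_0^{-1})\}$ satisfies the hypotheses of Lemma \ref{lem:bilinear}, as does $I_n$. Applying the lemma with $a=y$ to each form gives
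\begin{equation*}
\sd(\widehat\cV)\le C\lambda^{3/2}\|y\|_\infty\|y\|/n=C\Delta_n\cV(\Sigma)\;.
\end{equation*}

For coverage, put $t=\Delta_n^{2/3}$. We may assume that $t\le1/2$. By Chebyshev's inequality, $|\widehat\cV-\E\widehat\cV|\le t\cV(\Sigma)$ outside an event of probability at most $C\Delta_n^2/t^2=Ct$. Off that event, $\widehat\cV\ge(1-t)\cV(\Sigma)$, and for a single arm also $\widehat\cV\le(1+t)\cV(\Sigma)$. Both coverage statements now follow from \eqref{eq:main_ht} and the bound $\sup_x|\Phi(x\sqrt{1\pm t})-\Phi(x)|\le t$. \qed

\section{Proofs of Supporting Results}\label{sec:supp}

\subsection{Proof of Lemma \ref{lem:stein}}
Let $R(x)=\Phi(x)/\phi(x)=\int_0^\infty e^{xs-s^2/2}\,ds$. Both $R$ and $R'$ are positive and increasing, and both vanish at $-\infty$.

(a) We have $\omega(x)=\int k_t(x)\psi(t)\,dt$, where
\begin{equation*}
k_t(x)=\begin{cases}\phi(t)R(x)\;,&x<t\;,\\-\phi(t)R(-x)\;,&x\ge t\;.\end{cases}
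\end{equation*}
As $x$ increases, $k_t$ rises from $0$ to $\Phi(t)$, jumps to $\Phi(t)-1$, and rises back to $0$. So $|k_t|\le1$ and $\TV(k_t)=2$, which gives the bounds on $\|\omega\|_\infty$ and $\|\omega'\|_1$. The bound on $\overline\psi$ follows from $\phi\le1$. To the left of the support of $\psi$, $\omega$ is a multiple of $R(x)$, and to the right it is a multiple of $R(-x)$. Hence $\omega'$ is bounded.

(b) Write $\psi(x)=\psi(-\infty)+\int\psi'(t)\mathbb I\{x>t\}\,dt$. Then $u=\int u_t\,\psi'(t)\,dt$, where
\begin{equation*}
u_t(x)=\begin{cases}\Phi(-t)R(x)\;,&x\le t\;,\\\Phi(t)R(-x)\;,&x>t\;.\end{cases}
\end{equation*}
This is the classical Stein solution for a half-line, and $0<u_t\le\sqrt{2\pi}/4<1$ (Chen, Goldstein and Shao, 2011, Lemma 2.3). It increases up to $t$ and decreases afterwards, so $\TV(u_t)\le2$.

The derivative $u_t'$ increases from $0$ on $(-\infty,t)$ and increases to $0$ on $(t,\infty)$. By Stein's equation it jumps by $-1$ at $t$. Hence $|u_t'|\le1$ and $\TV(u_t')=2$. Integrating these bounds against $|\psi'(t)|$ proves (b). \qed

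\subsection{Proof of Lemma \ref{lem:bilinear}}
By the approximation in Step 1 of the proof of Theorem \ref{thm:main}, we may assume that $\xi_i',\zeta_i'\in C_c$. Let $F$ be the bilinear form. Polynomials are dense in the Gaussian $L^2$ space. It therefore suffices to prove $|\E[FP]|\le24\Delta$ for every polynomial $P$ in $Z$ with $\E P=0$ and $\E P^2=1$.

Let $P=\sum_{m\ge1}P_m$ be the decomposition by Hermite degree, and put $W=\nabla\sum_mP_m/m$. Then $P=Z^\top W-\operatorname{div}W$. By \eqref{eq:isometry}, $\E\|W\|\le1$ and $\E\|\nabla W\|_F\le1$. Integration by parts gives
\begin{equation*}
\E[FP]=\E[W^\top\nabla F]=\sum_i\E[\xi_i'(T_i)R_iW_{(i)}]+\sum_j\E[\zeta_j'(T_j)\tilde R_jW_{(j)}]\;,
\end{equation*}
where now $R_i=\sum_jM_{ij}\zeta_j(T_j)$ and $\tilde R_j=\sum_iM_{ij}\xi_i(T_i)$. The hypotheses are unchanged when $M$ is transposed, so it is enough to bound the first sum by $12\Delta$. By \eqref{eq:trace}, its absolute value is at most
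\begin{equation*}
\underbrace{2\sum_ia_i\,\E\bigl[|R_i|\bigl(|W_{(i)}|+|\partial_iW_{(i)}|\bigr)\bigr]}_{\text{(I)}}+\underbrace{2\sum_ia_i\,\E\bigl[|\partial_iR_i|\,|W_{(i)}|\bigr]}_{\text{(II)}}\;.
\end{equation*}

For (I), we have $\|R\|\le\lambda B$ pointwise. Cauchy--Schwarz and \eqref{eq:frame} give
\begin{equation*}
\text{(I)}\le2A\cdot\lambda B\cdot\sqrt\lambda\,\bigl(\E\|W\|+\E\|\nabla W\|_F\bigr)\le4\Delta\;.
\end{equation*}

For (II), we have $|\partial_iR_i|\le\sum_j\Sigma_{ij}^2|\zeta_j'(T_j)|$. A second use of \eqref{eq:trace}, this time in direction $j$, gives
\begin{equation*}
\text{(II)}\le4A\sum_{i,j}a_i\Sigma_{ij}^2\bigl(\E|W_{(i)}|+\E|\partial_jW_{(i)}|\bigr)\;.
\end{equation*}
By \eqref{eq:frame} and Cauchy--Schwarz,
\begin{align*}
\sum_{i,j}a_i\Sigma_{ij}^2|W_{(i)}|&\le\lambda\sum_ia_i|W_{(i)}|\le\lambda^{3/2}B\|W\|\;,\\
\sum_{i,j}a_i\Sigma_{ij}^2|\partial_jW_{(i)}|&\le\Bigl(\sum_{i,j}a_i^2\Sigma_{ij}^4\Bigr)^{1/2}\lambda\|\nabla W\|_F\le\lambda^{3/2}B\|\nabla W\|_F\;.
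\end{align*}
Hence $\text{(II)}\le8\Delta$, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:weighted}}
The weight $\gamma(S)$ is a bounded Lipschitz function of $Z$. Since $\E|\mu_i(T_i)|\le a_i$ for admissible $\mu$, we have the crude bound
\begin{equation}\label{eq:crude}
N(W)\le\Bigl(\sum_ia_i\Bigr)\sup\gamma(S)\,\sup\|W\|<\infty\;.
\end{equation}
By monotone convergence, $N(W)$ does not change if the $\mu_i$ range over all continuous functions with $\|\mu_i\|_1\le a_i$.

\step{Step 1. Bound $J$ at a successor.}
Let $W^+$ be as in \eqref{eq:successor}, and write $\omega_i=\cS\mu_i$. Put $\sigma_i=1$ for the first form and $\sigma_i=\operatorname{sign}W_{(i)}$ for the second. The matrix $P=\sum_i\sigma_i\omega_i(T_i)v_iv_i^\top$ satisfies $\|P\|_{\op}\le\ell$, because $|\omega_i|\le a_i$. We have $W^+=PW$, and almost everywhere
\begin{equation*}
\nabla W^+=P\,\nabla W+\sum_i\sigma_i\omega_i'(T_i)W_{(i)}\,v_iv_i^\top\;.
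\end{equation*}
By \eqref{eq:seminorm}, $[\nabla W^+]\le\ell[\nabla W]+\ell\sum_i|\omega_i'(T_i)W_{(i)}|$. The functions $\omega_i'$ are continuous with $\|\omega_i'\|_1\le2a_i$. Therefore
\begin{equation}\label{eq:Jstep}
\|W^+\|\le\ell\|W\|\;,\qquad J(W^+)\le\ell\bigl(J(W)+2N(W)\bigr)\;.
\end{equation}

\step{Step 2. Bound $N$ through a successor.}
Choose an admissible $\mu$, with all $\mu_i\ge0$, that attains at least half of the supremum defining $N(W)$. Let $W^+$ be the corresponding successor of the second form. Apply \eqref{eq:ibp} to $\mu_i$ with $F=|W_{(i)}|\gamma(S)$, and sum over $i$:
\begin{equation*}
\frac{N(W)}2\le\E\Bigl[\gamma(S)\sum_i\Bigl(\overline{\mu_i}\,|W_{(i)}|+\omega_i(T_i)\,\partial_i|W_{(i)}|\Bigr)\Bigr]+\sum_j\E\bigl[h_j'(T_j)\,W^+_{(j)}\,\gamma'(S)\bigr]\;.
\end{equation*}
In the last term we used $\sum_i\omega_i(T_i)|W_{(i)}|\,\partial_iS=\sum_jh_j'(T_j)W^+_{(j)}$.

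By \eqref{eq:frame}, $\sum_ia_i|W_{(i)}|\le\sqrt\lambda B\|W\|$. By \eqref{eq:seminorm}, $\sum_ia_i|\partial_iW_{(i)}|\le[\nabla W]$. So the first term is at most $J(W)$. The last term is at most $N(W^+)/\eps$, because $(h_j')$ is admissible and $|\gamma'|\le\gamma/\eps$. Thus every $W$ has a successor with
\begin{equation}\label{eq:Nstep}
N(W)\le2J(W)+\frac2\eps N(W^+)\;.
\end{equation}

\step{Step 3. Iterate.}
Set $W^0=W$, and let $W^{m+1}$ be the successor of $W^m$ given by Step 2. Put $\theta=4/\eps$, so that $\theta\ell\le1/18$. Define
\begin{equation*}
\mathsf N=\sum_{m\ge0}\theta^mN(W^m)\;,\qquad\mathsf J=\sum_{m\ge0}\theta^mJ(W^m)\;.
\end{equation*}
By \eqref{eq:crude} and the first bound in \eqref{eq:Jstep}, $N(W^m)=O(\ell^m)$ as $m\to\infty$. Hence $\mathsf N$ is finite. The second bound in \eqref{eq:Jstep}, applied to partial sums, then shows that $\mathsf J$ is finite. Summing \eqref{eq:Nstep} and \eqref{eq:Jstep} gives
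\begin{equation*}
\mathsf N\le2\mathsf J+\tfrac12\mathsf N\;,\qquad\mathsf J\le J(W)+\tfrac1{18}(\mathsf J+2\mathsf N)\;.
\end{equation*}
The first inequality gives $\mathsf N\le4\mathsf J$, and the second then gives $\mathsf J\le2J(W)$. Thus $N(W)\le\mathsf N\le8J(W)$.

This bound holds for every bounded Lipschitz field. For any successor $W^+$, we may therefore combine it with \eqref{eq:Jstep} to get
\begin{equation*}
N(W^+)\le8J(W^+)\le8\ell\bigl(J(W)+16J(W)\bigr)=136\,\ell J(W)\;.
\end{equation*}
This proves the lemma. \qed

\subsection{Proof of Proposition \ref{prop:pgd}}
(a) We have $V_1=N_0^{-1}(I_n-\eta_0c_fH)$. The matrix in parentheses has unit diagonal, so its rows have length at least one. Hence $\|N_0^{-1}\|_{\op}\le1$ and $\|V_1\|_{\op}\le1+c_f\eta_0L$.

(b) Below, $C$ depends only on $K$ and $w$. Put $s_t=\eta_t\sqrt L$, $B_t=I_n-\eta_tc_fH$ and $\Pi_t=B_{t-1}\cdots B_0$. Let $e_i$ be the $i$-th basis vector.

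\step{Step 1. Bound the linearized iteration.}
The rows of $H$ satisfy
\begin{equation*}
\|He_i\|^2=\|XX_i\|^2-1\le\|X\|_{\op}^2-1\le L\;.
\end{equation*}
The eigenvalues of $H$ lie in $[-\min\{1,L\},L]\subset[-\sqrt L,L]$. Since $\eta_tc_fL\le2$, it follows that $\|B_t\|_{\op}\le1+c_fs_t$. Every product of consecutive $B_t$ therefore has norm at most $e^{c_fs}$.

\step{Step 2. Compare the two iterations.}
We show by induction that, for all $t\le t_*$,
\begin{equation}\label{eq:induction}
\|V_t\|_{\op}\le2\;,\qquad\max_{i\ne j}|\Sigma_{t,ij}|\le1/2\;.
\end{equation}
This is clear for $t=0$. Suppose that it holds up to time $t$. Since $f$ is smooth on $[-1/2,1/2]$,
\begin{equation*}
|G_{t,ij}|\le C|H_{ij}|\;,\qquad|G_{t,ij}-c_fH_{ij}|\le C|H_{ij}|\,|\Sigma_{t,ij}|\;.
\end{equation*}
The first bound shows that the rows of $\eta_tG_tV_t$ have length at most $Cs_t$. For small $s_*$, it follows that $\|N_t^{-1}-I_n\|_{\op}\le Cs_t$, and that each row of $V_t$ moves by at most $Cs_t$.

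The rows of $\Sigma_t$ have length at most $2$. By the second bound and Cauchy--Schwarz, the symmetric matrix $G_t-c_fH$ has absolute row sums at most $C\sqrt L$. Its operator norm obeys the same bound. Consequently,
\begin{equation*}
\|V_{t+1}-B_tV_t\|_{\op}=\bigl\|(N_t^{-1}-I_n)B_tV_t-\eta_tN_t^{-1}(G_t-c_fH)V_t\bigr\|_{\op}\le Cs_t\;.
\end{equation*}
Summing over the steps taken so far and using Step 1, we obtain
\begin{equation}\label{eq:close}
\|V_{t+1}-\Pi_{t+1}\|_{\op}\le Cs\;,\qquad\max_i\|V_{t+1}^\top e_i-e_i\|\le Cs\;.
\end{equation}
Hence $\|V_{t+1}\|_{\op}\le e^{c_fs}+Cs$, and the off-diagonal entries of $\Sigma_{t+1}$ are at most $Cs$ in absolute value. For small $s_*$, this gives \eqref{eq:induction} at time $t+1$.

\step{Step 3. Evaluate the variance.}
Write $V=V_{t_*}$, $\Sigma=VV^\top$ and $v_i=V^\top e_i$. The matrix $\Pi$ is symmetric, so \eqref{eq:close} gives $\|V-V^\top\|_{\op}\le Cs$ and $\|\Sigma-\Pi^2\|_{\op}\le Cs$. The identity
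\begin{equation*}
\Sigma e_i-e_i=V(v_i-e_i)+(V-V^\top)e_i+(v_i-e_i)
\end{equation*}
then shows that $\sum_{j\ne i}\Sigma_{ij}^2\le Cs^2$ for every $i$. By \eqref{eq:variance} and \eqref{eq:fkl},
\begin{equation*}
\Bigl|\cV(\Sigma)-\cV(I_n)-\frac{K^2}n(\Yl)^\top(\Sigma-I_n)\Yl\Bigr|\le\frac{K^2}n\sum_{i\ne j}y_iy_j\Sigma_{ij}^2\le Cs^2\frac{\|y\|^2}n\;.
\end{equation*}
Since $\|\Yl\|\le\|y\|$, replacing $\Sigma$ by $\Pi^2$ in the quadratic form costs at most $Cs\|y\|^2/n$. This proves (b). \qed

\subsection{Proof of Corollary \ref{cor:gain}}
We have $\|X\|_{\op}^2\ge n/d\to\infty$. For large $n$, it follows that $L=\|X\|_{\op}^2-1$ and $\|H/L-P\|_{\op}\le1/L$. In both parts $s=t_*/(c_f\sqrt L)\to0$, so Proposition \ref{prop:pgd}(b) applies with error $o(1)$.

In (a), $\Pi=I_n-P+o(1)$ in operator norm, which gives the formula. The criterion follows from $P\preceq2P-P^2\preceq2P$.

In (b), $\Pi=(I_n-H/L)^{t_*}$. On the column space of $X$, the eigenvalues of $H/L$ lie in $[c,1]$ for some fixed $c>0$ and all large $n$, so $\Pi$ tends to zero there. On the orthogonal complement, $\Pi$ is multiplication by $(1+1/L)^{t_*}\to1$. Thus $\|\Pi-(I_n-P_X)\|_{\op}\to0$, and the formula follows. \qed

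\end{document}
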